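\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\haf}{\operatorname{haf}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Arbitrary volatility in fractional Brownian markets]{What High-Frequency Data Reveal about an Arbitrary Volatility in Fractional Brownian Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fractional Brownian motion is a standard model for stock prices with long memory, and rates for estimating their volatility are known under regularity conditions. We ask what $N$ equally spaced prices reveal when the volatility $\sigma$ is only known to lie between two positive constants. For every Hurst parameter $H>1/2$, a functional of $\sigma$ can be estimated uniformly consistently if and only if it is weakly continuous. Thus $\int\sigma$ can be estimated and $\int\sigma^2$ cannot, which is the reverse of the Brownian case. For $1/2<H<3/4$ the minimax rate for $\int\sigma$ is $N^{-1/3+o(1)}$, with an exponent that does not depend on $H$. The same rate holds for the price of a European call.
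\end{abstract}
\maketitle

\section{\bf Introduction}

Long range dependence in stock prices is often modeled by letting a fractional Brownian motion (fBm) drive the Black--Scholes equation. Elliott and van der Hoek (2003) develop this market with the Wick--It\^o--Skorohod integral, and Necula (2002) prices options in it under constant volatility. Lahiri and Sen (2017) allow a bounded time varying volatility $\sigma$ and identify the functional $\theta(\sigma)$ that enters the option price. They prove a central limit theorem for the normalized quadratic variation when $H<3/4$, and they point out that it is not centered at $\theta$.

Other work on this estimation problem uses power variations. Corcuera, Nualart and Woerner (2006) estimate $\int|\sigma|^p$ when $\sigma$ has finite $q$-variation for some $q<1/(1-H)$. Hu, Nualart and Zhou (2019) obtain the rate $N^{-1/2}$ for every $H$, provided that $\sigma$ is H\"older of order above $\max(1-H,1/2)$ and $p\ge1$. Ayache, Loosveldt and Tudor (2026) treat Hermite drivers. The common principle is that $\sigma$ is nearly constant between two observations.

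For Brownian motion no such principle is needed. Realized variance estimates $\int\sigma^2$ at the rate $N^{-1/2}$ uniformly over all bounded volatilities; see Jacod and Reiss (2014) for the minimax theory, including jumps. On the other hand, the law of the data depends only on the averages of $\sigma^2$ between observation times, so $\int\sigma$ cannot be estimated uniformly. We ask what replaces these facts under long memory. We know of no earlier treatment of this question.

This paper has two aims. The first is to determine, for every $H>1/2$, all functionals that can be estimated uniformly over the measurable volatilities with values in $[a,b]$. They are exactly the weakly continuous ones (Theorem \ref{char}). The second is to find the speed. For $H\in(1/2,3/4)$ the minimax risks $\mathcal R_N$ of $\int_0^1\sigma$ and of $\theta$ both satisfy
\[
N^{-1/3}(\log N)^{-C}\le \mathcal R_N\le N^{-1/3}\exp\big(C\sqrt{\log N}\,\log\log N\big)
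\]
(Theorems \ref{upper} and \ref{lower}).

The estimator takes the local mean of $\sigma$ from correlations between distant returns. These give only even polynomials in $\sigma$, and we recover the mean by means of two nested majority votes. Unbiased estimation of an approximating polynomial goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Amplification by composing Boolean functions is familiar from Valiant (1984). The lower bound rests on the M\"obius invariance of fractional noise and its quasi-invariance under diffeomorphisms, for which see Neretin (1997). We prove the quantitative form that we need. The necessity of continuity in Theorem \ref{char} is an argument in the manner of Le Cam and Schwartz (1960).

Section \ref{sec2} gives the model, and Section \ref{sec3} collects facts about the stochastic integral. Section \ref{sec4} constructs estimators of local means of $\sigma$. The main theorems are proved in Section \ref{sec5}, and Section \ref{sec6} lists what remains open. The standard results (A1)--(A5) that we quote are stated in the Appendix.

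\section{\bf Model}\label{sec2}

Let $H\in(1/2,1)$ and $0<a<b$ be known, and let $\Sigma$ be the set of measurable functions $\sigma:[0,1]\to[a,b]$. As in the estimation results of Lahiri and Sen (2017), the drift is zero and the volatility is deterministic. The Wick--It\^o--Skorohod solution of $dS_t=\sigma_tS_t\,dB^H_t$ is
\begin{equation}\label{model}
S_t=S_0\exp\Big(\int_0^t\sigma_s\,dB_s^H-\frac12\Var\int_0^t\sigma_s\,dB^H_s\Big),
\end{equation}
see Biagini et al. (2008), and we take (\ref{model}) as the model. The data are $S_{k/N}$ for $0\le k\le N$. The intervals $I_k=[k/N,(k+1)/N)$ are called \emph{cells}, and $\bar s$ is the midpoint of the cell containing $s$. Put
\[
\alpha=2-2H,\qquad \gamma=1-\alpha,\qquad K(t)=|t|^{-\alpha},\qquad c_H=H(2H-1).
\]
Note that $H<3/4$ means $2\alpha>1$. The two functionals of main interest are
\[
J_t(\sigma)=\int_0^t\sigma_s\,ds,\qquad \theta(\sigma)=c_H\int_0^1\!\!\int_0^1\sigma_s\sigma_tK(s-t)\,ds\,dt .
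\]
The time zero price of a call with maturity one is the Black--Scholes price with total variance $\theta\in[a^2,b^2]$. This is a bi-Lipschitz function of $\theta$, so every rate for $\theta$ is also a rate for the call price.

The minimax risk of a functional $T$ is
\[
\mathcal R_N(T)=\inf_{\hat T}\sup_{\sigma\in\Sigma}\E_\sigma|\hat T-T(\sigma)|.
\]
We call $T$ \emph{uniformly estimable} if some sequence of estimators converges to $T(\sigma)$ in probability, uniformly on $\Sigma$. Throughout, $N$ is large and the positive constants $c,C$ depend only on $H,a,b$.

\section{\bf Regarding the Wiener integral and the Wick correction}\label{sec3}

For bounded functions with bounded support, let
\[
\langle f,g\rangle=\iint f(s)g(t)K(s-t)\,ds\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad I(f)=c_H^{-1/2}\int f\,dB^H .
\]
Then $\E I(f)I(g)=\langle f,g\rangle$ and $\theta=c_H\|\sigma\|^2$. Convolution with $K$ is compact on $L^2[0,1]$, so $\langle f,g\rangle$ is jointly continuous along weakly convergent sequences. Since $\|f\|^2$ is a constant multiple of $\int|\hat f(y)|^2|y|^{-\gamma}dy$,
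\begin{equation}\label{dual}
\Big|\int f\psi\Big|^2\le C\|f\|^2\int|\hat\psi(y)|^2|y|^\gamma dy\le C\|f\|^2\int(\psi^2+\psi'^2).
\end{equation}

The scaled returns $Y_k=c_H^{-1/2}\log(S_{(k+1)/N}/S_{k/N})$ have a Gaussian law $P_\sigma$ with covariance matrix $\Gamma_\sigma=(\langle\sigma1_{I_k},\sigma1_{I_l}\rangle)_{k,l}$. Let $Q_\sigma$ be the centered law with the same covariance, under which we may take $Y_k=I(\sigma1_{I_k})$. Under $Q_\sigma$, changing the unit of time or of volatility only multiplies $Y$ by a known constant. We use this freely.

\begin{lemma}\label{pd}
If time is scaled so that cells have length one, then all eigenvalues of $\Gamma_\sigma$ are at least $c$.
\end{lemma}
\begin{proof}
Let $\psi_0\ge0$ be smooth, supported in $(0,1)$, with integral one. Apply (\ref{dual}) to $f=\sum x_k\sigma1_{I_k}$ and $\psi=\sum x_k\psi_0(\cdot-k)$. This gives $a|x|^2\le C\|f\|\,|x|$.
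\end{proof}

\begin{lemma}\label{wick}
For every $\sigma\in\Sigma$ and every statistic $Z$,
\[
\E_{P_\sigma}|Z|\le C(\E_{Q_\sigma}Z^2)^{1/2}\qquad\text{and}\qquad \E_{Q_\sigma}|Z|\le C(\E_{P_\sigma}Z^2)^{1/2}.
\]
\end{lemma}
\begin{proof}
The mean of $Y_k$ under $P_\sigma$ is $d_k=-c_H^{1/2}\int_{I_k}\sigma z$, where $z=(K1_{(0,\infty)})*(\sigma1_{[0,1]})$. The function $z$ is bounded and satisfies $|z(s)-z(t)|\le C|s-t|^\gamma$. Let $\psi$ be $z$ times a fixed smooth cutoff equal to one on $[0,1]$. Then
\[
\int|\hat\psi(y)|^2|y|^\gamma dy=C\iint\frac{|\psi(s)-\psi(t)|^2}{|s-t|^{1+\gamma}}\,ds\,dt\le C .
\]
By (\ref{dual}), $|x\cdot d|^2\le Cx^\top\Gamma_\sigma x$ for all $x$, that is, $d^\top\Gamma_\sigma^{-1}d\le C$. Both likelihood ratios have second moment $\exp(d^\top\Gamma_\sigma^{-1}d)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{mix}
Let each of $W_1,W_2$ be a union of at most two intervals of length at most $w$, and let their distance be $rw$. For $i=1,2$ let $Z_i$ be a polynomial in variables $I(f)$ with $f$ supported in $W_i$. Suppose that $Z_i$ has no chaos component of order less than $q$, where $q\in\{2,3\}$. Then
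\[
|\E Z_1Z_2|\le C(1+r)^{-q\alpha}\|Z_1\|_2\|Z_2\|_2 .
\]
\end{lemma}
\begin{proof}
We may take $w=1$ and $r\ge1$. Let $\chi_i$ be smooth cutoffs with uniformly bounded derivatives, equal to one on $W_i$ and vanishing outside its $1/4$-neighborhood. Let $f_i$ be supported in $W_i$. For $s$ in the support of $\chi_1$, apply (\ref{dual}) with $\psi=\chi_2K(s-\cdot)$ and with $\psi=\chi_2K'(s-\cdot)$. This bounds $K*f_2$ and its derivative at $s$ by $Cr^{-\alpha}\|f_2\|$. Applying (\ref{dual}) with $\psi=\chi_1\cdot(K*f_2)$ gives $|\langle f_1,f_2\rangle|\le Cr^{-\alpha}\|f_1\|\|f_2\|$. Now use (A3).
\end{proof}

\section{\bf On the way to an estimator}\label{sec4}

In this section we work under $Q_\sigma$ and take $b=1$. We want to estimate the mean $\mu$ of $\sigma$ over a block of cells. Products of returns give nearly unbiased estimators of even polynomials in $\sigma$. We therefore multiply $\mu$ by an odd polynomial, in values of $\sigma$ taken elsewhere, that is almost one for all positive arguments.

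\subsection{The majority polynomial}
For odd $n$, let
\[
\Maj(y)=\sum_{U\subset\{1,\dots,n\},\ |U|\text{ odd}}c_U\prod_{j\in U}y_j
\]
be the multilinear polynomial that equals $\operatorname{sign}\sum y_j$ on $\{-1,1\}^n$. Parseval's identity gives $\sum|c_U|\le2^{n/2}$. For $y\in[-1,1]^n$, $\Maj(y)$ is the expected sign of a sum of independent random signs with means $y_j$. Chernoff's bound and the identity $\inf_t(\cosh t-y_0\sinh t)=\sqrt{1-y_0^2}$ give
\begin{equation}\label{maj}
1-2(1-y_0^2)^{n/2}\le\Maj(y)\le1\qquad\text{for }y\in[y_0,1]^n,\ y_0>0 .
\end{equation}
One round of majority thus has error $e^{-cn}$, and two rounds have error $e^{-cn^2}$. We shall see that two rounds can be estimated with standard deviation $n^{Cn}$.

Let $n$ be the least odd integer above $C_1\sqrt{\log N}$, where $C_1$ is so large that
\begin{equation}\label{choice}
2^{n+1}(1-a^2)^{n^2/4}\le1/N .
\end{equation}
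Put $D=100n$, $M=n^{An}$ and $\ell=1/M$, where $A$ is a large integer constant. The constants in the proofs of Lemmas \ref{tensor} and \ref{unit} do not depend on $A$. After those lemmas $A$ is fixed. Let $L$ be the least multiple of $2nM$ above $N^{1/3}$. As $M=N^{o(1)}$, we have $L\sim N^{1/3}$ and $L\ge2M^2$.

\subsection{The statistic attached to a set of blocks}
Group the cells into $m=\lfloor N/L\rfloor$ \emph{blocks} of $L$ cells, discarding the remainder. Scale time so that the blocks are $[i,i+1)$ for $0\le i<m$. Let $\mu_i$ be the mean of $\sigma$ over block $i$, and let $\dot X(s)=LY_k$ for $s\in I_k$.

Divide each block into $M$ \emph{sites} of length $\ell$. We identify a site with the position $x\in[0,1)$ of its left end within the block. A block can be used in two ways.
\begin{itemize}
\item In a \emph{reference} block, each site is cut into $2n$ equal intervals, and every second one is called a \emph{probe}. So a site has $n$ probes of length $\lambda=\ell/(2n)$.
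\item In a \emph{target} block, each site is a single probe of length $\lambda=\ell$. Here we use the majority polynomial of one variable, so $U=\{1\}$ and $c_U=1$.
\end{itemize}
Every probe is a union of cells. A \emph{label} of block $i$ is a triple $\omega=(x,U,(s_j)_{j\in U})$, where $x$ is a site, $|U|$ is odd, and $s_j$ lies in the $j$th probe of $x$. On labels define the signed measures
\[
\rho_i(d\omega)=\frac{c_U}{M}\prod_{j\in U}\frac{ds_j}{\lambda},\qquad \nu_i(d\omega)=\prod_{j\in U}\sigma(s_j)\,\rho_i(d\omega).
\]
Their total variations are at most $2^{n/2}$. The $\nu_i$-mass of the labels with site $x$ is $1/M$ times the majority polynomial of the means of $\sigma$ over the probes of $x$. Hence the total mass $\kappa_i$ of $\nu_i$ satisfies
\begin{equation}\label{kappa}
\kappa_i=\mu_i\ \text{ for a target},\qquad 1-2(1-a^2)^{n/2}\le\kappa_i\le1\ \text{ for a reference}.
\end{equation}

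For an even number of points, $\haf$ denotes the sum over their perfect matchings of the products of $K(s-t)$ over matched pairs. The empty set has $\haf=1$. For a label, put
\[
h(\omega)=\sum_{j\in U}\haf\big((s_l)_{l\in U\setminus j}\big),\qquad \dot X_\omega=\prod_{j\in U}\dot X(s_j).
\]
Let $\bar\omega$ be $\omega$ with each $s_j$ replaced by $\bar s_j$.

Call a set $V$ of blocks \emph{admissible} if $|V|\le2n+2$, its members differ by at least $D$, and it can be split into pairs at distance at most $nD$. Each member is declared a target or a reference. Write $\omega_V$ for the collection of all points of the labels $\omega_i$, $i\in V$, and define the statistic
\[
F_V=\int\frac{\prod_{i\in V}\dot X_{\omega_i}}{\haf(\bar\omega_V)}\prod_{i\in V}\rho_i(d\omega_i).
\]
It is an even polynomial in the returns in the blocks of $V$.

\begin{theorem}\label{block}
For every admissible $V$ and every $\sigma\in\Sigma$,
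\[
\|F_V\|_2\le n^{Cn},\qquad\Big|\E F_V-\prod_{i\in V}\kappa_i\Big|\le 6M^2/L .
\]
\end{theorem}

\begin{proof}
Put $\eta=\ell^{3\alpha/4}$. For a bounded complex function $f$ of one label, let
\[
\|f\|_*=\inf_\phi\big(\|\phi\|_\infty+\eta^{-1}\|f-\phi\|_\infty\big),
\]
where $\phi$ runs over functions of the site $x$ alone. For a function $G$ of $(\omega_i)_{i\in V}$, let $\|G\|_\otimes$ be the infimum of $\sum_k\prod_i\|f_{k,i}\|_*$ over all representations $G=\sum_k\prod_if_{k,i}(\omega_i)$. Since $\eta\le1$, both norms are submultiplicative and dominate the supremum norm. Also, as $|\Maj|\le1$ and $2^{n/2}\eta\le1$,
\begin{equation}\label{nu}
\Big|\int f\,d\nu_i\Big|\le\|f\|_* .
\end{equation}

For complex $z$ with $|z|\le L/M^2$, let $\omega^z$ be the label with points $s_j^z=\bar s_j+z(s_j-\bar s_j)$. These points are within $\ell^2$ of the $\bar s_j$, and $K$ is continued analytically near the positive and negative half lines. Let $h_V=\haf((i)_{i\in V})$. Admissibility gives $h_V\ge(nD)^{-(n+1)}\ge n^{-Cn}$. Define
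\[
G_z=\frac{\haf(\omega_V^z)}{h_V\prod_ih(\bar\omega_i)},\qquad R_i(f)=\int f(\omega)\frac{\dot X_\omega}{h(\bar\omega)}\,\rho_i(d\omega).
\]
Lemma \ref{tensor} below shows that $\|G_z-1\|_\otimes\le1/2$. By the geometric series, $\|1/G_0\|_\otimes\le2$. Any representation $1/G_0=\sum_k\prod_if_{k,i}$ gives
\[
F_V=h_V^{-1}\sum_k\prod_iR_i(f_{k,i}).
\]
Lemma \ref{unit} below and H\"older's inequality now give $\|F_V\|_2\le2h_V^{-1}(C\sqrt n)^{|V|}\le n^{Cn}$.

For the mean, consider the holomorphic function $\varphi(z)=\int(G_z/G_0)\prod_id\nu_i$. Clearly $\varphi(0)=\prod\kappa_i$. Since $\haf(\bar\omega_V)$ is constant on products of cells, Wick's formula (A1) gives $\varphi(1)=\E F_V$. By (\ref{nu}), $|\varphi(z)|\le\|G_z\|_\otimes\|1/G_0\|_\otimes\le3$ on the disc of radius $L/M^2$. The Schwarz lemma gives $|\varphi(1)-\varphi(0)|\le6M^2/L$.
\end{proof}

\begin{lemma}\label{tensor}
If $A$ is large, then $\|G_z-1\|_\otimes\le1/2$ for $|z|\le L/M^2$.
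\end{lemma}
\begin{proof}
For distinct $i,i'\in V$ and $|u|,|v|\le2$, the binomial series gives
\[
K(i+u-i'-v)=K(i-i')\sum_{p,q\ge0}k^{ii'}_{pq}u^pv^q,\qquad k^{ii'}_{00}=1,\qquad\sum_{p,q}|k^{ii'}_{pq}|3^{p+q}\le(1-6/D)^{-1}.
\]
For a label of block $i$ put $u_j=s_j^z-i$. For odd $d$ and $\mathbf p=(p_1,\dots,p_d)$ define
\[
f_{\mathbf p}(\omega)=\frac1{h(\bar\omega)}\sum_{j_1<\dots<j_d\text{ in }U}\haf\big((s_l^z)_{l\in U\setminus\{j_1,\dots,j_d\}}\big)\prod_{r=1}^du_{j_r}^{p_r}.
\]
In a matching of $\omega_V^z$, an odd number $d_i$ of points of block $i$ are matched outside that block. Sorting the matchings by these points gives
\begin{equation}\label{expand}
G_z=\frac1{h_V}\sum_{(d_i)}\sum_\pi\sum_{(\mathbf p_i)}\ \prod_{\{(i,r),(i',r')\}\in\pi}K(i-i')\,k^{ii'}_{p_{i,r}\,p_{i',r'}}\ \prod_{i\in V}f_{\mathbf p_i}(\omega_i).
\end{equation}
Here $\pi$ runs over the perfect matchings of $\{(i,r):i\in V,\ r\le d_i\}$ with no pair inside a block.

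We first bound the functions $f_{\mathbf p}$. Two points of $\bar\omega$ are at distance between $\ell/(2n)$ and $\ell$. Passing from $\bar\omega$ to $\omega^z$ therefore multiplies each hafnian within a site by
\begin{equation}\label{ratio}
1+O(n^2\ell).
\end{equation}
If $d=1$, then $f_p$ is a convex combination of the $u_j^p$, up to factors (\ref{ratio}). Since $|u_j-x|\le2\ell$, we get $\|f_p-x^p\|_\infty\le Cn^2\ell\,3^p$. With $\varepsilon=Cn^2\ell/\eta\le Cn^2\ell^{\alpha/4}$, this yields
\begin{equation}\label{d1}
\|f_0-1\|_*\le\varepsilon,\qquad\|f_p\|_*\le(1+\varepsilon)3^p .
\end{equation}
If $d\ge3$, pair off $j_2,\dots,j_d$. Each pair has $K\ge\ell^{-\alpha}$, so the hafnian of the remaining points of $\bar\omega$ is at most $\ell^{\alpha(d-1)/2}h(\bar\omega)$. Hence, with $|\mathbf p|=\sum p_r$,
\begin{equation}\label{d3}
\|f_{\mathbf p}\|_*\le\eta^{-1}\|f_{\mathbf p}\|_\infty\le2^{n+1}\ell^{\alpha(d-1)/2-3\alpha/4}\,3^{|\mathbf p|}\le(2^n\ell^{\alpha/8})^{d-1}3^{|\mathbf p|}.
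\end{equation}

Consider the part of (\ref{expand}) in which all $d_i=1$. The weights $h_V^{-1}\prod K(i-i')$ of the matchings $\pi$ sum to one. By (\ref{d1}), the norm of the difference between this part and $1$ is at most
\[
(1+\varepsilon)^{2n+2}(1-6/D)^{-(n+1)}-1\le1/4 .
\]
In the other terms, $k=\sum(d_i-1)\ge2$. There are at most $n^{2n+2}$ vectors $(d_i)$. Since $\sum d_i\le4n^2$, each has at most $(2n)^{2n+2+k}$ matchings. After summing over exponents, each pair contributes at most $D^{-\alpha}(1-6/D)^{-1}\le1$. By (\ref{d1}) and (\ref{d3}), these terms have total norm at most
\[
n^{Cn}\max_{k\ge2}\,(2n\,2^n\ell^{\alpha/8})^k .
\]
This is below $1/4$ when $A$ is large.
\end{proof}

\begin{lemma}\label{unit}
If $A$ is large, then $\|R_i(f)\|_q\le C\sqrt n\,\|f\|_*$ for $q=4n+4$.
\end{lemma}
\begin{proof}
We may take $f$ real. Write $R_i(f)=M^{-1}\sum_xZ_x(f)$, where $M^{-1}Z_x(f)$ is the contribution of site $x$. All covariances of returns are nonnegative. So by (A1), the second moment of the contribution of a given $U$ can only increase when $f/h(\bar\omega)$ is replaced by its upper bound $\|f\|_\infty\ell^{\alpha(|U|-1)/2}$. What remains is a product of $|U|$ centered Gaussian variables, namely the means of $\dot X$ over the probes, each of variance at most $C\lambda^{-\alpha}$. Thus
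\begin{equation}\label{crude}
\|Z_x(f)\|_2\le n^{Cn}\ell^{-\alpha/2}\|f\|_\infty .
\end{equation}
The degree is at most $n$, so (A2) gives $\|R_i(f)\|_q\le n^{Cn}\ell^{-\alpha/2}\|f\|_\infty\le\eta^{-1}\|f\|_\infty$ for large $A$. It remains to show that $\|R_i(\phi)\|_q\le C\sqrt n$ when $\phi$ depends only on $x$ and $|\phi|\le1$.

The polynomial $Z_x(1)$ is odd. Write it as $I(g_x)+Z_x'$, where $Z_x'$ has chaos orders at least three. By (A1), for $s_j$ in the $j$th probe of $x$,
\[
g_x(s_j)=\frac{\sigma(s_j)}\lambda\sum_{U\ni j}c_U\int\frac{\haf((s_l)_{l\in U\setminus j})}{h(\bar\omega)}\prod_{l\in U\setminus j}\frac{\sigma(s_l)\,ds_l}{\lambda},
\]
and $g_x=0$ outside the probes. By (\ref{ratio}) with $z=1$, we have $|g_x|\le2^{n/2+1}/\lambda$. Moreover $\int g_x$ differs from the majority polynomial of the probe means by $O(2^{n/2}n^2\ell)$, so $|\int g_x|\le2$.

The first chaos component of $R_i(\phi)$ is $I(g)$ with $g=M^{-1}\sum\phi(x)g_x$. Write $g=g_1+g_2$, where $g_1$ is constant on sites and $g_2$ has mean zero on each site. Then $|g_1|\le2$, so $\|g_1\|\le C$. Also $|g_2|\le Cn2^{n/2}$. A site at distance $r\ell$ from $s$ contributes at most $C\|g_2\|_\infty\ell^\gamma(1+r)^{-1-\alpha}$ to $K*g_2(s)$. Hence $\|g_2\|^2\le Cn^22^n\ell^\gamma\le1$, and $\|I(g)\|_q\le C\sqrt q$.

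For the higher components, Lemma \ref{mix} and (\ref{crude}) give
\[
\Big\|M^{-1}\sum_x\phi(x)Z_x'\Big\|_2^2\le n^{Cn}\ell^{-\alpha}M^{-1}\sum_{r=1}^Mr^{-3\alpha}\le n^{Cn}\ell^{\min(\gamma,2\alpha)/2}.
\]
By (A2), the $L^q$ norm of this variable is at most one when $A$ is large.
\end{proof}

\subsection{Estimators of block means}
Give block $i$ the $n$ references $i+D,\dots,i+nD$ if $i<m/2$, and $i-D,\dots,i-nD$ otherwise. Identify them with $\{1,\dots,n\}$. Call $(i,j)$ \emph{far} if $|i-j|>3nD$. With $i$ and $j$ as targets, put
\[
F_i=\sum_Wc_WF_{\{i\}\cup W},\qquad F_{ij}=\sum_{W,W'}c_Wc_{W'}F_{\{i,j\}\cup W\cup W'}\quad\text{for far }(i,j).
\]
Here $W$ and $W'$ run over the odd subsets of the references of $i$ and of $j$. All the sets involved are admissible.

By Theorem \ref{block}, $\E F_i$ equals $\mu_i\Maj(\kappa)+O(n^{Cn}/L)$, where $\kappa$ lists the masses of the references of $i$. By (\ref{kappa}), (\ref{maj}) and (\ref{choice}), $|\Maj(\kappa)-1|\le1/N$. The same reasoning applies to $F_{ij}$. Therefore
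\begin{equation}\label{means}
|\E F_i-\mu_i|+|\E F_{ij}-\mu_i\mu_j|\le n^{Cn}/L,\qquad\|F_i\|_2+\|F_{ij}\|_2\le n^{Cn}.
\end{equation}
These statistics are even, and they depend on one or two intervals of at most $nD+1$ blocks containing their targets. Lemma \ref{mix} with $q=2$ gives
\begin{equation}\label{covs}
|\Cov(F_i,F_k)|\le\frac{n^{Cn}}{(1+|i-k|)^{2\alpha}},\qquad|\Cov(F_{ij},F_{kl})|\le\sum_{u\in\{i,j\},\,v\in\{k,l\}}\frac{n^{Cn}}{(1+|u-v|)^{2\alpha}} .
\end{equation}

\section{\bf Estimation of volatility from discrete observations}\label{sec5}

\subsection{Upper bounds}

\begin{theorem}\label{upper}
For every $H\in(1/2,1)$ there are estimators $\hat J_t$ with
\[
\sup_{\sigma\in\Sigma}\sup_{t\in[0,1]}\E_\sigma|\hat J_t-J_t(\sigma)|\to0 .
\]
If $H<3/4$, this supremum and $\mathcal R_N(\theta)$ are at most $N^{-1/3}\exp(C\sqrt{\log N}\log\log N)$.
\end{theorem}
\begin{proof}
By Lemma \ref{wick} it suffices to bound mean squared errors under $Q_\sigma$, and we take $b=1$. Return to the time interval $[0,1]$, where blocks have length $\delta=L/N\sim N^{-2/3}$. Note that $n^{Cn}\le\exp(C\sqrt{\log N}\log\log N)$.

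Put $\hat J_t=\delta\sum_{i<\min(m,t/\delta)}F_i$. By (\ref{means}) and (\ref{covs}), its bias is at most $n^{Cn}/L+C\delta$, and its variance is at most $n^{Cn}\delta\sum_{r=1}^mr^{-2\alpha}$. Both tend to zero. If $2\alpha>1$, the mean squared error is at most $n^{Cn}(L^{-2}+\delta)\le n^{Cn}N^{-2/3}$.

Now let $2\alpha>1$ and consider $\theta$. Put $K_{ij}=K(\delta(i-j))$. For $s$ in block $i$ and $t$ in block $j$, let
\[
v(s,t)=1-K_{ij}/K(\bar s-\bar t)\ \text{ if $(i,j)$ is far},\qquad v(s,t)=1\ \text{ otherwise}.
\]
Let $v=0$ if $s$ or $t$ lies in a discarded cell. Then $v$ has a constant value $v_{kl}$ on $I_k\times I_l$. Define
\[
\hat\theta/c_H=\sum_{(i,j)\text{ far}}\delta^2K_{ij}F_{ij}+\sum_{k,l}v_{kl}Y_kY_l .
\]
We have $\sum_{j\ne i}\delta^2K_{ij}\le C\delta$. On far pairs, $K(s-t)/K(\bar s-\bar t)=1+O(1/L)$. So the second sum has mean
\[
\iint v(s,t)K(s-t)\sigma_s\sigma_t\,ds\,dt=\|\sigma\|^2-\sum_{(i,j)\text{ far}}\delta^2K_{ij}\mu_i\mu_j+O(1/L+\delta).
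\]
By (\ref{means}), the bias of $\hat\theta$ is at most $n^{Cn}/L$. By (\ref{covs}), the first sum has variance at most $n^{Cn}\delta^2m\le n^{Cn}\delta$.

Finally, $|v(s,t)|\le\bar v(s-t)$ with $\bar v(t)=C\min(1,n^2\delta/|t|)$. By (A1) and Young's inequality, the variance of the second sum is
\[
2\operatorname{tr}(v\Gamma_\sigma v\Gamma_\sigma)\le2\|\bar v*(K1_{[-1,1]})\|_{L^2}^2\le C\|\bar v\|_{L^2}^2\le Cn^2\delta .
\]
The mean squared error is again at most $n^{Cn}N^{-2/3}$.
\end{proof}

\subsection{The functionals that can be estimated}

\begin{theorem}\label{char}
Let $H\in(1/2,1)$. A functional $T:\Sigma\to\mathbb R$ is uniformly estimable if and only if it is continuous for the weak topology of $L^2[0,1]$. In particular, for continuous $f$, the functional $\int_0^1f(\sigma_t)\,dt$ is uniformly estimable if and only if $f$ is affine on $[a,b]$.
\end{theorem}
\begin{proof}
The set $\Sigma$ is weakly compact, and $\int_0^1|J_t(\sigma)-J_t(\sigma')|\,dt$ is a metric for its weak topology. Let $\hat\sigma$ minimize $\int_0^1|\hat J_t-J_t(\hat\sigma)|\,dt$ over a finite $1/N$-net of $\Sigma$. By Theorem \ref{upper}, the distance from $\hat\sigma$ to $\sigma$ tends to zero in mean, uniformly in $\sigma$. A weakly continuous $T$ is uniformly continuous, so $T(\hat\sigma)$ is uniformly consistent.

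Conversely, for fixed $N$ the mean and covariance of $P_\sigma$ are weakly continuous in $\sigma$, and the covariance is invertible. Hence $\sigma\mapsto P_\sigma$ is continuous in total variation. If $\hat T_N$ is uniformly consistent, then $\arctan T$ is the uniform limit of the continuous functions $\E_\sigma\arctan\hat T_N$. So $T$ is continuous.

For the last claim, let $\sigma$ alternate ever faster between values $u$ and $v$, in proportions $r$ and $1-r$. It converges weakly to the constant $ru+(1-r)v$. Continuity then forces $f(ru+(1-r)v)=rf(u)+(1-r)f(v)$. The converse is clear.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
Let $H\in(1/2,3/4)$. Then $\mathcal R_N(J_1)$ and $\mathcal R_N(\theta)$ are at least $N^{-1/3}(\log N)^{-C}$.
\end{theorem}
\begin{proof}
We construct $\sigma_0,\sigma_1\in\Sigma$ such that $Q_{\sigma_0}$ and $Q_{\sigma_1}$ are close while both functionals differ. For the construction, scale so that $I_k=[k,k+1)$ and $a<1<b$. Fix $\beta\in(0,1/2)$ with $a<1-\beta$ and $(1+\beta)^2<b$. From now on let
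\[
L=N^{1/3},\qquad p=\lceil3\log_2N\rceil,\qquad\tau=p^{-B},\qquad\epsilon=\tau/L,
\]
where $B$ is a large constant, chosen in Lemma \ref{repair}. Put
\[
\chi=1_{[0,1)}+\beta1_{[1/2,1)},\qquad w_k=1+\beta\cos(k/L),\qquad f_k=w_k\chi(\cdot-k),\qquad\sigma_0=\sum_{k=0}^{N-1}f_k .
\]
Consider the time change $g(t)=t+\tau\sin(t/L)$. Define $\tilde f_k$ by requiring, for all test functions $\psi$,
\[
\int\tilde f_k\psi=\int f_k\,(g')^{\alpha/2}\,\psi\circ g .
\]
The Gram matrix $\tilde\Gamma$ of the $\tilde f_k$ has entries
\begin{equation}\label{gram}
\tilde\Gamma_{kl}=\iint f_k(s)f_l(t)K(s-t)\big(1+e(s,t)\big)ds\,dt,\qquad1+e(s,t)=\Big(\frac{g'(s)g'(t)(s-t)^2}{(g(s)-g(t))^2}\Big)^{\alpha/2}.
\end{equation}
The function $e$ would vanish if $g$ were a M\"obius map. Lemma \ref{hs} below shows that $\tilde\Gamma$ is close to $\Gamma_{\sigma_0}$.

The $\tilde f_k$ spill over into neighboring cells, so they do not come from a volatility. Lemma \ref{repair} below repairs this. It provides $\sigma_1\in\Sigma$ with
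\begin{equation}\label{match}
\int_{I_k}\sigma_1=\int\tilde f_k,\qquad|(\Gamma_{\sigma_1}-\tilde\Gamma)_{kl}|\le CN^{-3}\quad\text{for all }k,l .
\end{equation}
By Lemmas \ref{hs} and \ref{pd}, the Hilbert--Schmidt norm of $\Gamma_{\sigma_0}^{-1/2}(\Gamma_{\sigma_1}-\Gamma_{\sigma_0})\Gamma_{\sigma_0}^{-1/2}$ is at most $C\tau+CN^{-2}$. By (A5), $Q_{\sigma_0}$ and $Q_{\sigma_1}$ are within $1/2$ in total variation.

Now return to $[0,1]$ and put $\zeta(t)=\cos(Nt/L)$. Since $L\to\infty$ and $N/L\to\infty$, the functions $\sigma_0$ and $\sigma_0\zeta$ converge weakly to the constants $\bar\chi=1+\beta/2$ and $\beta\bar\chi/2$. By (\ref{match}) and $g'=1+\epsilon\zeta$,
\[
J_1(\sigma_1)-J_1(\sigma_0)=\int_0^1\sigma_0\big((1+\epsilon\zeta)^{\alpha/2}-1\big)=\epsilon\big(\alpha\beta\bar\chi/4+o(1)\big).
\]
Expanding (\ref{gram}) gives
\[
e(s,t)=\frac{\alpha\epsilon}2\big(\zeta(s)+\zeta(t)\big)+O\Big(\epsilon\min\Big(1,\frac L{N|s-t|}\Big)+\epsilon^2\Big).
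\]
The error term contributes $o(\epsilon)$ by dominated convergence. Summing (\ref{gram}) and (\ref{match}) over $k$ and $l$, we obtain
\[
\theta(\sigma_1)-\theta(\sigma_0)=c_H\alpha\epsilon\langle\sigma_0\zeta,\sigma_0\rangle+o(\epsilon)=\epsilon\big(\alpha\beta\bar\chi^2/2+o(1)\big).
\]
So for $T=J_1$ and for $T=\theta$, the gap $\Delta=|T(\sigma_1)-T(\sigma_0)|$ is at least $c\epsilon$.

Suppose that $\hat T$ has maximal risk $r\Delta$. For $j=0,1$, the event $\{|\hat T-T(\sigma_j)|\ge\Delta/2\}$ has $P_{\sigma_j}$-probability at most $2r$. By Lemma \ref{wick}, its $Q_{\sigma_j}$-probability is at most $C\sqrt r$. The two events cover the sample space, so these two probabilities add up to at least $1/2$. Hence $r\ge c$, and the risk is at least $c\epsilon=cN^{-1/3}p^{-B}$.
\end{proof}

\begin{lemma}\label{hs}
The Hilbert--Schmidt norm of $\Gamma_{\sigma_0}^{-1/2}(\tilde\Gamma-\Gamma_{\sigma_0})\Gamma_{\sigma_0}^{-1/2}$ is at most $C\tau$.
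\end{lemma}
\begin{proof}
This matrix does not depend on the unit of time. Take $L$ cells as the unit, so that $g(t)=t+\epsilon\sin t$ on $[0,N/L]$. Then
\[
\log(1+e)=\frac\alpha2\Big(\log g'(s)+\log g'(t)-2\log\int_0^1g'(t+r(s-t))\,dr\Big).
\]
So $e$ and its derivatives up to order two are $O(\epsilon)$. Also $e$ is symmetric and vanishes on the diagonal, so its gradient vanishes there too. Hence $|e|\le C\epsilon\min(1,|s-t|^2)$ and $|\nabla e|\le C\epsilon\min(1,|s-t|)$.

Let $\Psi$ be $K(s-t)e(s,t)$ times a smooth cutoff with bounded gradient, equal to one on $[0,N/L]^2$ and supported in $[-1,N/L+1]^2$. Then $|\Psi|+|\nabla\Psi|\le C\epsilon(1+|s-t|)^{-\alpha}$.

Let $(u_k)$ be a basis of the span of the $f_k$ that is orthonormal for $\langle\cdot,\cdot\rangle$. The squared norm in question is $\sum_{k,l}(\iint\Psi(s,t)u_k(s)u_l(t)\,ds\,dt)^2$. The functions $\hat u_k(y)\hat u_l(y')|yy'|^{-\gamma/2}$ are orthogonal in $L^2(\mathbb R^2)$ and have the same constant norm. By Bessel's inequality the sum is at most
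\[
C\iint|\hat\Psi(y,y')|^2|yy'|^\gamma dy\,dy'\le C\iint(\Psi^2+|\nabla\Psi|^2)\le C\epsilon^2N/L=C\tau^2 .
\]
The last inequality uses $2\alpha>1$.
\end{proof}

\begin{lemma}\label{repair}
If $B$ is large, there is $\sigma_1\in\Sigma$ satisfying (\ref{match}).
\end{lemma}
\begin{proof}
Cells have length one. The constants in this proof and the next do not depend on $B$. Let $\mathcal P$ be the space of polynomials of degree at most $p$.

We first match moments. Let $\phi_k$ be the element of $\mathcal P$, restricted to $I_k$, for which $\int\phi_kq=\int(\tilde f_k-f_k)q$ for all $q\in\mathcal P$. Assume $\tau p^2\le1/4$. By Markov's inequality (A4), the supremum of $|q|$ on the $\tau$-neighborhood of $I_k$ is at most twice its supremum on $I_k$. A second use of that inequality gives
\[
\Big|\int(\tilde f_k-f_k)q\Big|=\Big|\int f_k\big((g')^{\alpha/2}q\circ g-q\big)\Big|\le C\tau p^2\sup_{I_k}|q| .
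\]
Taking $q=\phi_k$ and using Nikolskii's inequality (A4), we get $\|\phi_k\|_\infty\le C\tau p^4$.

Next we match the three central diagonals of $\tilde\Gamma$. With $\psi_0,\psi_1$ from Lemma \ref{dualfn} below, put
\[
f_k^1=f_k+\phi_k+x_k\psi_0(\cdot-k)+y_k\psi_1(\cdot-k),\qquad y_{N-1}=0 .
\]
We want $\langle f_k^1,f_l^1\rangle=\tilde\Gamma_{kl}$ for $l=k$ and $l=k+1$. By (\ref{gram}), $|\tilde\Gamma_{kl}-\langle f_k,f_l\rangle|\le C\epsilon$. By (\ref{biorth}), these equations take the form
\[
2w_kx_k=r_k(x,y),\qquad w_{k+1}y_k=r_k'(x,y),
\]
where the right sides are continuous and bounded by $C_2\tau p^4+p^C\|(x,y)\|_\infty^2$. Recall that $w_k\ge1/2$. For large $B$, the map $(x,y)\mapsto(r_k/(2w_k),\,r_k'/w_{k+1})_k$ sends the cube $\|(x,y)\|_\infty\le4C_2\tau p^4$ into itself. Brouwer's theorem gives a solution. It satisfies $\|f_k^1-f_k\|_\infty\le\tau p^C$, which tends to zero for large $B$. Hence $\sigma_1=\sum f_k^1$ belongs to $\Sigma$.

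The function $d_k=f_k^1-\tilde f_k$ is bounded and orthogonal to $\mathcal P$. This gives the first part of (\ref{match}). It is supported within $1/2+\tau$ of the center of $I_k$. If $|k-l|\ge2$, any $t$ in the support of $f_l^1$ or $\tilde f_l$ is at distance at least $3/2-\tau$ from that center. On the support of $d_k$, the Taylor polynomial of degree $p$ of $K(\cdot-t)$ at the center therefore has error at most $C2^{-p}$. Thus
\[
|(\Gamma_{\sigma_1}-\tilde\Gamma)_{kl}|=|\langle d_k,f_l^1\rangle+\langle\tilde f_k,d_l\rangle|\le C2^{-p}\le CN^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{dualfn}
There are functions $\psi_0,\psi_1$ supported in $[0,1]$, bounded by $p^C$ and orthogonal to $\mathcal P$ in $L^2[0,1]$, such that
\begin{equation}\label{biorth}
\langle\psi_r,\chi(\cdot-j)\rangle=1_{\{r=j\}}\qquad\text{for }r\in\{0,1\},\ j\in\{-1,0,1\}.
\end{equation}
\end{lemma}
\begin{proof}
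Let $\Phi=\sum_{j=-1}^1\lambda_jK*\chi(\cdot-j)$ with $\max|\lambda_j|=1$. By the Hahn--Banach theorem, it suffices to show that $\|\Phi-q\|_{L^1[0,1]}\ge p^{-C}$ for every $q\in\mathcal P$.

The function $\gamma\Phi(s)$ is a linear combination of the functions $\operatorname{sign}(s-y)|s-y|^\gamma$. Here $y$ runs over the jump points of $\sum\lambda_j\chi(\cdot-j)$, and the coefficients are the jumps. At $y=0,\frac12,1$ they are
\[
\lambda_0-(1+\beta)\lambda_{-1},\qquad\beta\lambda_0,\qquad\lambda_1-(1+\beta)\lambda_0 .
\]
At least one of these has absolute value at least $c$. For that $y$, and for points $s\in[0,1]$ on one side of it with $|s-y|\le1/4$,
\[
\Phi(s)=\Phi(y)+\kappa|s-y|^\gamma+O(|s-y|),\qquad|\kappa|\ge c .
\]
We may assume $\|\Phi-q\|_{L^1}\le1$. Then $\|q\|_{L^1}\le C$, and (A4) gives $|q'|\le Cp^4$ on $[0,1]$. The $L^1[0,t]$ distance from $u\mapsto u^\gamma$ to the constants is a fixed positive multiple of $t^{1+\gamma}$. Integrating over an interval of length $t$ next to $y$ therefore gives
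\[
\|\Phi-q\|_{L^1}\ge ct^{1+\gamma}-Cp^4t^2 .
\]
Take $t$ to be a small constant times $p^{-4/\alpha}$.
\end{proof}

\section{\bf Conclusions}\label{sec6}

When nothing is assumed about a volatility except positive bounds, long memory changes what sampled prices reveal. The functionals that can be estimated uniformly are the weakly continuous functions of $\sigma$. They include $\int\sigma$ and the call price, and they exclude the integrated variance. For $1/2<H<3/4$ the minimax exponent for the first two is exactly $1/3$.

\subsection{Future directions}
\begin{enumerate}
\item The upper and lower bounds differ by a subpolynomial factor, which we have not determined.
\item For $H\ge3/4$ we have characterized the estimable functionals but have not found the minimax exponent.
\item We have taken $H$ as known, the drift as zero and the volatility as deterministic. Each of these assumptions could be examined.
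\end{enumerate}

\subsection{Comments}
\begin{itemize}
\item The exponent $1/3$ balances a bias of order $1/L$ against a variance of order $L/N$. Theorem \ref{lower} shows that the bias is intrinsic. A time change that moves every point by less than one cell, and bends over $L$ cells, alters $\int\sigma$ by nearly $1/L$. At $L=N^{1/3}$ the data cannot detect it.
\item The lower bound persists if $\sigma$ is required to be infinitely differentiable, with no uniform bound on its derivatives. For each $N$ one may mollify $\sigma_0$ and $\sigma_1$, since $P_\sigma$, $J_1$ and $\theta$ are continuous in $\sigma$.
\item The estimator serves to identify the exponent. Its constants are far too large for practical sample sizes.
\end{itemize}

\section{Appendix}

Results (A1)--(A3) can be found in Janson (1997), and (A4) in DeVore and Lorentz (1993).

\medskip\noindent{\bf (A1) Wick's formula.} For centered jointly Gaussian $\xi_j$, the expectation $\E\prod\xi_j$ is the sum over perfect matchings of the products of covariances. Consequently the first chaos component of $\prod\xi_j$ is $\sum_j\xi_j\,\E\prod_{l\ne j}\xi_l$.

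\medskip\noindent{\bf (A2) Hypercontractivity.} A polynomial $Z$ of degree at most $n$ in jointly Gaussian variables satisfies $\|Z\|_q\le(q-1)^{n/2}\|Z\|_2$ for $q\ge2$.

\medskip\noindent{\bf (A3) Gebelein's inequality.} Suppose that all correlations between two jointly Gaussian linear spaces are at most $\rho\le1$ in absolute value. If $Z_1,Z_2$ belong to their respective $k$th chaoses, then $|\E Z_1Z_2|\le\rho^k\|Z_1\|_2\|Z_2\|_2$. Chaoses of different orders are orthogonal.

\medskip\noindent{\bf (A4) Markov's and Nikolskii's inequalities.} Let $q$ be a polynomial of degree at most $p$. On an interval of length at least one, $\|q'\|_\infty\le2p^2\|q\|_\infty$. On an interval of length one, $\|q\|_\infty\le(p+1)\|q\|_{L^2}$, and hence $\|q\|_\infty\le(p+1)^2\|q\|_{L^1}$.

\medskip\noindent{\bf (A5) Distance between Gaussian laws.} If $\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$ has Hilbert--Schmidt norm $d\le1/2$, then the Kullback--Leibler divergence of $\mathcal N(0,\Gamma_1)$ from $\mathcal N(0,\Gamma_0)$ is at most $d^2$. By Pinsker's inequality their total variation distance is at most $d$.

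\end{document}
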